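# The Minimax Regret of Linear Latent Contextual Bandits for Every Offline Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logs from earlier users can shorten exploration for a new user, but logs typically cover some feature directions well and others not at all. We determine the value of such logs in a linear latent contextual bandit, where reward parameters in $\mathbb R^{d_A}$ share an unknown subspace of dimension $d_K$. The existing guarantee, due to Kausik, Tan and Tewari, requires every direction to be covered and relies on a nonconvex program. We find the minimax regret, up to logarithmic factors, for every distribution of offline features, including singular ones. It is an explicit function of the spectrum of the offline design, and it is attained by a spectral method followed by a reweighted LinUCB. Under full coverage, the cost of having only $N$ trajectories falls from $T\sqrt{d_Ad_K/N}/(\lambda_\theta\lambda_A^3)$ to $T\sqrt{d_A/N}/(\lambda_\theta\lambda_A)$, which is optimal in both coverage constants. A single uncovered direction changes the optimal dependence on $N$ from $N^{-1/2}$ to $N^{-1/4}$.

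## 1 Introduction

A recommender system or a clinical decision aid usually meets a new user after many short interactions with other users. These users differ, so their data cannot simply be pooled. If they differ through only a few hidden traits, however, the logs can reveal which directions are worth exploring.

Kausik, Tan and Tewari (2025) model this as a *linear latent contextual bandit*. Given $N$ offline trajectories of length $H$, their algorithm LOCAL-UCB has $T$-step regret

$$
\widetilde O\left(\min\left\{d_A\sqrt T,\; d_K\sqrt T+\frac{T}{\lambda_\theta\lambda_A^3}\sqrt{\frac{d_Ad_K}{N}}\right\}\right). \tag{1}
$$

Here $\lambda_\theta$ measures the diversity of the users, and $\lambda_A$ measures the coverage of the worst feature direction. Their lower bound contains neither quantity. This leaves a polynomial gap, because $\lambda_\theta\le 1/d_K$ and $\lambda_A\le H/(2d_A)$ always hold. Moreover, (1) gives no gain over LinUCB once the behavior policy misses a single direction.

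What, then, is the best possible regret for a *given* behavior policy? Our contributions are as follows.

- **Offline method:** We give BOLD, a blockwise spectral method that needs no action coverage. It returns subspaces that nearly contain the latent subspace, even when the latter is not identifiable.
- **Optimal and tractable online algorithm:** BOLD-UCB has regret $\widetilde O(\min\{T,d_\star\sqrt T\})$, where the effective dimension $d_\star$ is defined in (2). Each round costs as much as a round of LinUCB.
- **Lower bound:** We prove a matching lower bound separately for every offline feature distribution.
- **Sharp coverage constants:** As a special case, we improve the offline term of (1) by the factor $\sqrt{d_K}/\lambda_A^2$, without knowing either constant. No further polynomial improvement in terms of these parameters is possible.

**Related work.** Three lines of research are closest to ours.

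- **Latent bandits.** Hong et al. (2020) treat finitely many latent states. Our model, and the use of two halves of each trajectory, come from Kausik et al. (2025). They also give a tractable algorithm, ProBALL-UCB, whose guarantee is weaker than (1).
- **Learning a shared subspace.** Following Tripuraneni et al. (2021) and Duchi et al. (2022), sharp estimation rates were obtained by Niu et al. (2024) for balanced latent distributions, and by Cai et al. (2026) for unbalanced ones given enough samples per task. Both sharp results assume well-conditioned designs. For a flat design spectrum, our error has the two-term form of their rate. The dependence on a general spectrum and the matching regret bounds are, to our knowledge, new. Cella et al. (2022) and Bilaj et al. (2024) also transfer learned subspaces to bandits.
- **Offline-to-online linear bandits.** Vijayan et al. (2026) and Chandak et al. (2026) study partial coverage through the spectrum of the offline design. Their logs come from the online reward parameter itself. Ours come from other users, which leads to different rates.

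## 2 Latent Linear Bandits With Uneven Coverage

We normalize the common scale $R$ of parameters and noise to $1$. For general $R$, all regret bounds are multiplied by $R$.

**Definition 1.** A *linear latent contextual bandit* has features $\phi(x,a)\in\mathbb R^{d_A}$ of norm at most $1$, an unknown matrix $U_\star\in\mathbb R^{d_A\times d_K}$ with orthonormal columns, and a random latent state $\theta$ with $\|\theta\|\le1$. A user has parameter $\beta=U_\star\theta$ and rewards $\phi(x,a)^\top\beta+\epsilon$. Given $\beta$, the past and the current feature, $\epsilon$ is centered and $1$-subgaussian.

The offline data are $N\ge3$ i.i.d. trajectories of length $H\ge2$, each from a fresh user. Online, the learner faces an arbitrary $\beta_\star\in\operatorname{range}(U_\star)$ with $\|\beta_\star\|\le1$. The online contexts $x_t$ may be chosen adaptively and may offer any compact set of features in the unit ball. The regret is

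$$
\operatorname{Reg}_T=\sum_{t=1}^T\Big(\max_a\phi(x_t,a)^\top\beta_\star-\phi(x_t,a_t)^\top\beta_\star\Big).
$$

**Assumption 1 (Unconfounded logs).** Given the user, the feature–reward pairs of an offline trajectory are i.i.d. The law $\nu$ of the features does not depend on the user.

**Assumption 2 (Latent diversity).** The $d_K$-th largest eigenvalue of $M=\mathbb E[\beta\beta^\top]$ is at least $\lambda_\theta>0$.

The first is the unconfoundedness assumption of Kausik et al., for a stationary behavior policy and context distribution. The second follows from their condition on the covariance of $\theta$. We assume nothing about the *design* $\nu$, and the learner does not know it.

**The coverage spectrum.** Let $H_0=\lfloor H/2\rfloor$, and let $0\le s_1\le\dots\le s_{d_A}$ be the eigenvalues of

$$S=H_0\,\mathbb E_\nu[\phi\phi^\top].$$

With unit ridge parameter, the constant in (1) is $\lambda_A=\lambda_{\min}(\mathbb E[I-(I+G)^{-1}])$, where $G=\sum_{h\le H_0}\phi_h\phi_h^\top$. It reflects only the bottom of the spectrum.

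**Lemma 1.** For every design, $s_1/(2+s_1)\le\lambda_A\le\min\{1,s_1\}$.

The minimax regret depends on the rest of the spectrum as well. With $1/0=\infty$ and $\max\emptyset=0$, define

$$
\Delta_j^2=\frac{j}{N\lambda_\theta s_j}\left(1+\min\left\{\frac1{\lambda_\theta s_1},\sqrt{\frac Nj}\right\}\right),
\qquad
d_\star=d_K+\max_{d_K<j\le d_A}\min\{j,\sqrt T\,\Delta_j\}. \tag{2}
$$

Informally, $\Delta_j$ is how far the latent subspace can be tilted into the $j$ least covered directions without the logs revealing the direction of the tilt.

**Additional notation.** Fix $\delta\in(0,1)$ and let $L=\log(2d_ANHT/\delta)$. The notation $\widetilde O$ hides powers of $L$. The universal constants $C,c>0$ may change between lines, while $C_1,\dots,C_4$ are sufficiently large universal constants, fixed in that order. Matrix norms are operator norms.

## 3 Covering the Latent Subspace Offline

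**Why not estimate the subspace?** If $s_1=0$, the subspace may be impossible to identify. For regret it is enough to find a slightly larger subspace that nearly contains it. We group feature directions into dyadic blocks by coverage, so that the poorly covered blocks can be left to online exploration.

Let $n=\lfloor N/3\rfloor$, $J=\lceil\log_2(d_A/d_K)\rceil$ and $m_\ell=2^\ell d_K$. The blocks are

$$B_0=\{1,\dots,d_K\},\qquad B_\ell=\{m_{\ell-1}+1,\dots,\min(m_\ell,d_A)\}\quad(1\le\ell\le J).$$

Write $j_\ell=\min B_\ell$.

**Algorithm 1: Blockwise estimation from Offline Latent bandit Data (BOLD)**

1. **Split** the data into batches $0,1,2$ of $n$ trajectories each. The two halves of a trajectory are its first $H_0$ and its next $H_0$ steps.
2. **Compute** $\widehat S=\frac1n\sum\phi\phi^\top$ over the first halves in batch $0$. Set $A=\widehat S+\tau I$ with $\tau=C_1L/n$.
3. **Diagonalize** $A$, with eigenvalues $\hat s_1\le\dots\le\hat s_{d_A}$. Let $P_\ell$ project onto the eigenvectors indexed by $B_\ell$, and set $v_\ell=1/\hat s_{j_\ell}$.
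4. **Form**, for each trajectory in batches $1$ and $2$, the vector $y=A^{-1}\sum\phi\, r$ from its first half and the analogous $y'$ from its second half. Let $\widehat M_b$ be the average of $yy'^\top$ over batch $b$.
5. **Extract** the span $\mathcal W_\ell$ of the top $d_K$ eigenvectors of $P_\ell(\widehat M_1+\widehat M_1^\top)P_\ell$, viewed as an operator on $\operatorname{range}(P_\ell)$. If $|B_\ell|\le d_K$, take the whole range. Set $\mathcal W=\sum_\ell\mathcal W_\ell$.
6. **Refine** this to $\mathcal U=\mathcal W+\sum_\ell P_\ell\widehat M_2\mathcal W$, where all sums are sums of subspaces.
7. **Return** $\mathcal U_\ell=\mathcal U+\operatorname{range}(P_0+\dots+P_\ell)$ for $\ell=0,\dots,J$.

**Two sources of information.** Step 5 uses correlations within a block, and so is unaffected by poor coverage elsewhere. Step 6 uses correlations across blocks, which are more accurate when all blocks are sufficiently covered. It adapts the idea of refining a rough eigenspace by regression on independent data (Cai et al., 2013). For a diversity level $\lambda$, the corresponding squared errors are

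$$
p_\ell(\lambda)=\frac{m_\ell v_\ell}{n\lambda}\Big(1+\sqrt{\frac n{m_\ell}}\Big),\qquad
q_\ell(\lambda)=\frac{m_\ell v_\ell}{n\lambda}\Big(1+\frac{v_0}{\lambda}\Big).
$$

Define the computable error bound $\widehat\Delta_{>\ell}(\lambda)=\max_{i>\ell}\sqrt{\min\{p_i(\lambda),q_i(\lambda)\}}$.

**Theorem 1 (Guarantee for BOLD).** Let Assumptions 1 and 2 hold, and let $n\lambda_\theta\ge C_2L$. With probability at least $1-\delta/2$, for all $\ell$ and all $\beta\in\operatorname{range}(U_\star)$ with $\|\beta\|\le1$,

$$
\operatorname{dist}(\beta,\mathcal U_\ell)\le C_3L^7\,\widehat\Delta_{>\ell}(\lambda_\theta),
\qquad
\widehat\Delta_{>\ell}(\lambda_\theta)\le C\max_{i>\ell}\Delta_{j_i}.
$$

Moreover, $\dim\mathcal U_\ell\le m_\ell+12L^2d_K$.

## 4 Reweighted Optimism Attains the Optimal Rate

Online, we choose the subspace that best balances dimension and error, and regularize heavily outside it. This form of regularization is due to Valko et al. (2014) and to the LowOFUL algorithm of Jun et al. (2019).

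**Algorithm 2: BOLD-UCB, with input $\lambda\ge0$**

1. **Run** BOLD. If $n\lambda<C_2L$, set $\ell=J$ and $D=d_A$. Otherwise choose $\ell$ to minimize
$$\max\{\dim\mathcal U_\ell,\ C_3L^7\sqrt T\,\widehat\Delta_{>\ell}(\lambda)\},$$
and let $D$ be the minimum value.
2. **Initialize** $V_1=I+(T/D)(I-\Pi)$ and $b_1=0$, where $\Pi$ projects onto $\mathcal U_\ell$.
3. **Play**, at each time $t$, an action maximizing $\phi(x_t,a)^\top V_t^{-1}b_t+3\sqrt{DL}\,\|\phi(x_t,a)\|_{V_t^{-1}}$.
4. **Update** $V_{t+1}=V_t+\phi_t\phi_t^\top$ and $b_{t+1}=b_t+\phi_tr_t$, where $\phi_t=\phi(x_t,a_t)$.

The offline stage takes polynomial time. An online round takes $O(d_A^2)$ operations per action.

**Theorem 2 (BOLD-UCB regret).** Let Assumptions 1 and 2 hold, and let $N\lambda_\theta\ge5C_2L$. For every design $\nu$, BOLD-UCB with $\lambda=\lambda_\theta$ satisfies, with probability at least $1-\delta$,

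$$\operatorname{Reg}_T\le CL^8\min\{T,\ d_\star\sqrt T\}.$$

To improve on (1), knowledge of $\lambda_\theta$ is unnecessary. Put $\eta=C_4L^4(1+v_0)\sqrt{d_A/n}$. If $\eta\le1$, let $\hat\lambda=(\sigma_{d_K}(\widehat M_1)-\eta)_+$, where $\sigma_{d_K}$ is the $d_K$-th largest singular value. Otherwise let $\hat\lambda=0$.

**Corollary 1 (Sharp coverage constants).** Under Assumptions 1 and 2, BOLD-UCB with input $\hat\lambda$ satisfies, with probability at least $1-\delta$,

$$
\operatorname{Reg}_T=\widetilde O\left(\min\left\{T,\ d_A\sqrt T,\ d_K\sqrt T+\frac{T}{\lambda_\theta\lambda_A}\sqrt{\frac{d_A}N}\right\}\right).
$$

For example, take a balanced problem with short trajectories, so that $\lambda_\theta\asymp1/d_K$ and $\lambda_A\asymp H/d_A$. The offline term of (1) falls to $d_K\sqrt T$ at $N\asymp Td_Kd_A^7/H^6$. In Corollary 1 this happens at $N\asymp Td_A^3/H^2$.

## 5 A Lower Bound for Every Design

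The next result shows that Theorem 2 is tight for each design separately. Its restriction on $\lambda_\theta$ loses only a constant factor, since $\lambda_\theta\le1/d_K$ always holds.

**Theorem 3 (Regret lower bound).** Fix any design $\nu$, any $d_K\le d_A$, $N$, $H$, $T$, and any $\lambda_\theta\le1/(16d_K)$. For every learner, even one that knows $\nu$ and $\lambda_\theta$, there is an instance with design $\nu$ that satisfies Assumptions 1 and 2 and has

$$\mathbb E[\operatorname{Reg}_T]\ge c\min\{T,\ d_\star\sqrt T\}.$$

The instance has rewards in $\{\pm1\}$, a centered latent state and a fixed online feature set. If $N\lambda_\theta\le1/64$, the same statement holds with $d_A$ in place of $d_\star$.

The last sentence shows that the sample size condition of Theorem 2 is necessary up to a logarithm. Appendix D.3 gives a version with additive Gaussian noise.

The lower bound of Kausik et al. uses parameters whose norm vanishes relative to the noise as $N$ and $T$ grow. It therefore does not hold $\lambda_\theta$ fixed in our normalization, and it does not conflict with Theorem 2.

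## 6 What Does Missing Coverage Cost?

We evaluate (2) in three cases, each with $d_K<d_A$.

**Even coverage.** Let $S=sI$ with $s\le1$, so that $s/3\le\lambda_A\le s$. Then $\Delta_{d_A}^2\ge\min\{x^2,x\}$ for $x=\sqrt{d_A/N}/(\lambda_\theta s)$. Hence Theorem 3 matches Corollary 1 in all parameters, up to logarithms.

**One weak direction.** Let $s_j=s$ for $j\ge2$, with $\lambda_\theta s_1\le1$ and $N\ge d_A$. The offline term is

$$
T\Delta_{d_A}\asymp T\min\left\{\frac1{\lambda_\theta}\sqrt{\frac{d_A}{Ns_1s}},\ \ \frac1{\sqrt{\lambda_\theta s}}\Big(\frac{d_A}N\Big)^{1/4}\right\}.
$$

As $s_1$ decreases, it grows like $s_1^{-1/2}$ and then saturates. The corresponding term of (1) grows like $s_1^{-3}$.

**Unseen directions.** Let $s_1=\dots=s_b=0$ with $1\le b<d_A$, let the other eigenvalues equal $s$, and let $N\ge d_A$. Then

$$
d_\star\sqrt T\asymp\min\left\{d_A\sqrt T,\ (d_K+b)\sqrt T+\frac{T}{\sqrt{\lambda_\theta s}}\Big(\frac{d_A}N\Big)^{1/4}\right\}.
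$$

The logs remain useful, but even $b=1$ halves the exponent of $N$. The reason is that a latent direction may lie mostly in an unseen coordinate. Its small visible part $w$ then enters the second moments of the logs only through $ww^\top$.

## 7 Discussion and Open Problems

We have determined the minimax regret for every offline design, up to logarithmic factors in the rate and in the threshold on $N\lambda_\theta$. Several limitations remain. First, Theorem 2 uses a known lower bound on latent diversity, and we remove this need only in Corollary 1. Second, optimality is with respect to worst-case online feature sets, so small or otherwise benign action sets may allow lower regret. Third, we have not optimized constants or logarithms, and we have not evaluated the method empirically.

## A Auxiliary Lemmas

In the appendices we write $d=d_A$, $k=d_K$ and $\gamma=\lambda_\theta$. We often use $k\gamma\le1$, $L\ge2$, $J+1\le3L$ and $n\ge N/5$.

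**Proof of Lemma 1.** The matrix $I-(I+G)^{-1}=G(I+G)^{-1}$ is dominated by both $I$ and $G$, which gives the upper bound. For the lower bound, diagonalizing $G$ shows that for all vectors $x,y$,

$$x^\top G(I+G)^{-1}x\ge2y^\top Gx-y^\top(G+G^2)y.$$

We have $\mathbb EG=S$ and $\mathbb EG^2\preceq S+S^2$. Taking expectations with $y=(2I+S)^{-1}x$ gives $\mathbb E[G(I+G)^{-1}]\succeq S(2I+S)^{-1}$. ∎

**Lemma 2 (Matrix Bernstein with truncation).** Let $X_1,\dots,X_r$ be i.i.d. centered matrices with at most $d$ rows and columns. Suppose that

$$r\max\{\|\mathbb EX_1X_1^\top\|,\|\mathbb EX_1^\top X_1\|\}\le\sigma^2,\qquad \mathbb P(\|X_1\|>b)\le\pi\le1/r.$$

Then $\|\sum_iX_i\|\le C(\sigma\sqrt L+bL)$ with probability at least $1-r\pi-e^{-10L}$.

*Proof.* When $\pi=0$, Theorem 1.6 of Tropp (2012) gives

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

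In general, put $\bar X_i=X_i\mathbf 1\{\|X_i\|\le b\}$ and apply this to $\bar X_i-\mathbb E\bar X_i$. These matrices have norm at most $2b$ and obey the same variance bound. Cauchy–Schwarz on each bilinear form gives $\|\mathbb E\bar X_i\|=\|\mathbb E(X_i-\bar X_i)\|\le\sigma\sqrt{\pi/r}$, so the total bias is at most $\sigma$. Finally, $\bar X_i=X_i$ for all $i$ with probability at least $1-r\pi$. ∎

## B Proofs for BOLD

In Appendices B and C we apply Lemma 2 to at most $25L$ sums over batches. Each application fails with probability at most $e^{-7L}$, conditionally on the earlier batches. All of them therefore succeed with probability at least $1-\delta/2$, and we work on this event.

### B.1 Estimating the design

Put $K=A^{-1}S$, $P_{\ge\ell}=\sum_{i\ge\ell}P_i$ and $\rho_\ell^2=\frac1n\sum_{i\ge\ell}m_iv_i$.

**Lemma 3.**

1. $\frac12(S+\tau I)\preceq A\preceq\frac32(S+\tau I)$.
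2. For every $\ell$ with $\sqrt L\rho_\ell\le c$, we have $\|P_{\ge\ell}(K-I)\|\le C\sqrt L\rho_\ell$.

*Proof.* The matrix $(S+\tau I)^{-1/2}(\widehat S-S)(S+\tau I)^{-1/2}$ is a sum of $nH_0$ centered terms, to which Lemma 2 applies with $b=\sigma^2=1/(n\tau)$. Its norm is at most $1/2$ when $C_1$ is large. This proves part 1, and hence

$$\tfrac12(s_j+\tau)\le\hat s_j\le\tfrac32(s_j+\tau)\quad\text{for all }j. \tag{3}$$

For part 2, the projector depends on $\widehat S$, so we compare with a deterministic ridge. Set

$$t=s_{j_\ell}+\tau,\qquad Y=(S+tI)^{-1}(\widehat S-S),\qquad\bar\rho^2=\tfrac1n\operatorname{tr}\big[(S+tI)^{-1}\big].$$

The summands of $Y$ have norm at most $1/(nt)\le2\bar\rho^2$, because $s_1\le t$. Their total variance is at most $\frac{H_0}n\mathbb E\|(S+tI)^{-1}\phi\|^2\le\bar\rho^2$. Thus $\|Y\|\le C(\sqrt L\bar\rho+L\bar\rho^2)$. By (3),

$$n\bar\rho^2\le\frac{j_\ell-1}t+\sum_{j\ge j_\ell}\frac1{s_j+\tau}\le3n\rho_\ell^2.$$

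Consequently $\|Y\|\le C\sqrt L\rho_\ell\le1/2$, and

$$\|(\widehat S+tI)^{-1}(\widehat S-S)\|=\|(I+Y)^{-1}Y\|\le2\|Y\|.$$

Also $\|P_{\ge\ell}A^{-1}(\widehat S+tI)\|\le3$, since $t\le2\hat s_j$ for $j\ge j_\ell$. The identity $K-I=A^{-1}(S-\widehat S)-\tau A^{-1}$ now gives $\|P_{\ge\ell}(K-I)\|\le6\|Y\|+\tau v_\ell$. Finally, $\tau v_\ell\le C_1L\rho_\ell^2$. ∎

### B.2 Bounding the noise

Condition on batch $0$. Let $F=U_\star(\mathbb E\theta\theta^\top)^{1/2}$ and write $\beta=Fg$. Then $\mathbb Egg^\top=I_k$ and $\|Fx\|\ge\sqrt\gamma\|x\|$ for all $x$. In particular, $\|g\|\le\gamma^{-1/2}$.

With $\widetilde F=KF$, we have $y=\widetilde Fg+\xi$ and $y'=\widetilde Fg+\xi'$, where $\xi$ and $\xi'$ are centered and i.i.d. given $g$. In either batch, let $\Gamma,Z,Z',\Xi$ be the averages of $gg^\top$, $\xi g^\top$, $\xi'g^\top$, $\xi\xi'^\top$ respectively. Then

$$\widehat M_b=\widetilde F\Gamma\widetilde F^\top+\widetilde FZ'^\top+Z\widetilde F^\top+\Xi. \tag{4}$$

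Call an orthogonal projector $Q$ an *$(m,v)$-projector* if its rank is at most $m$, $\|QA^{-1}\|\le v$, and it is determined by earlier batches. For example, $P_\ell$ is an $(m_\ell,v_\ell)$-projector. Since $\mathbb E[r^2\mid\phi,g]\le2$ and $S\preceq2A$,

$$\mathbb E[Q\xi\xi^\top Q\mid g]\preceq2QA^{-1}SA^{-1}Q\preceq4vQ. \tag{5}$$

Given $g$, the vector $Q\xi$ is a sum of $H_0$ i.i.d. centered terms of norm at most $v(|r|+1)$. Moreover, $\mathbb P(|r|>1+5\sqrt L\mid g)\le e^{-12L}$. By Lemma 2, with probability at least $1-e^{-9L}$,

$$\|Q\xi\|\le CL^{3/2}\sqrt v\,(\sqrt m+\sqrt v). \tag{6}$$

The same two bounds hold for $\xi'$.

**Lemma 4.** Let $n\gamma\ge C_2L$. Let $Q$ be an $(m,v)$-projector and $Q'$ an $(m',v')$-projector, with $k\le m'\le m$ and $v,v'\le\gamma\sqrt n$. Then $\|\Gamma-I\|\le1/2$, and

$$
\|QZ\|,\ \|QZ'\|\le CL^{5/2}\sqrt{\frac{mv}n},\qquad
\|Q\Xi Q'\|\le CL^4\sqrt{vv'}\left(\sqrt{\frac mn}+\frac{\sqrt{mm'}}n\right).
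$$

*Proof.* We apply Lemma 2 to each average. For $\Gamma-I$, take $b=\sigma^2=1/(n\gamma)$.

For $QZ$ and $QZ'$, (5) and $\mathbb E\|g\|^2=k\le m$ allow $\sigma^2=4mv/n$. By (6) and $\max\{1,v\}\le n\gamma$, we can take

$$b=\frac{CL^{3/2}\sqrt v(\sqrt m+\sqrt v)}{n\sqrt\gamma}\le CL^{3/2}\sqrt{\frac{mv}n}.$$

For $Q\Xi Q'$, conditional independence and (5) allow $\sigma^2=16mvv'/n$. By (6) and $v,v'\le\sqrt n$, we can take

$$b=\frac{CL^3\sqrt{vv'}(\sqrt m+\sqrt v)(\sqrt{m'}+\sqrt{v'})}n\le\frac{CL^3\sqrt{vv'}(\sqrt{mm'}+3\sqrt{mn})}n.\qquad∎$$

### B.3 The two approximations

In the rest of this appendix, $n\gamma\ge C_2L$, $p_\ell=p_\ell(\gamma)$ and $q_\ell=q_\ell(\gamma)$. Let $\kappa=c_0L^{-6}$ for a small universal constant $c_0$. Call block $\ell$ *resolved* if $p_\ell\le\kappa$. A resolved block has $v_\ell\le\gamma\sqrt n$, so Lemma 4 applies to it. Let $\Pi_\ell$ project onto $\mathcal W_\ell$.

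**Lemma 5 (Within a block).** If block $\ell$ is resolved, then $\|(P_\ell-\Pi_\ell)\widetilde F\|\le CL^{5/2}\sqrt{\gamma p_\ell}$.

*Proof.* We may assume $|B_\ell|>k$. Work in batch $1$, and put $\bar Z=(Z+Z')/2$ and $Y=P_\ell(\widetilde F+\bar Z\Gamma^{-1})$. Completing the square in (4) gives

$$
\tfrac12P_\ell(\widehat M_1+\widehat M_1^\top)P_\ell
=Y\Gamma Y^\top+P_\ell\Big(\tfrac12(\Xi+\Xi^\top)-\bar Z\Gamma^{-1}\bar Z^\top\Big)P_\ell.
$$

By Lemma 4, the norm $\zeta$ of the last term satisfies

$$\zeta\le CL^5v_\ell\big(\sqrt{m_\ell/n}+m_\ell/n\big)=CL^5\gamma p_\ell.$$

The matrix $Y\Gamma Y^\top$ is positive semidefinite with rank at most $k$. By Weyl's inequality, the $(k+1)$-st eigenvalue of the left side is at most $\zeta$. Hence every unit vector $x\in\operatorname{range}(P_\ell-\Pi_\ell)$ satisfies

$$\tfrac12\|Y^\top x\|^2\le x^\top Y\Gamma Y^\top x\le2\zeta.$$

It follows that $\|\widetilde F^\top x\|\le2\sqrt\zeta+2\|P_\ell\bar Z\|\le CL^{5/2}\sqrt{\gamma p_\ell}$. ∎

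**Lemma 6 (Across blocks).** If all blocks are resolved, then for all $\ell$ and all $x\in\mathbb R^k$,

$$\operatorname{dist}(P_\ell\widetilde Fx,\mathcal U)\le CL^4\sqrt{\gamma q_\ell}\,\|x\|.$$

*Proof.* Let $\Pi_{\mathcal W}=\sum_\ell\Pi_\ell$. For small $c_0$, Lemma 5 gives

$$\|(I-\Pi_{\mathcal W})\widetilde F\|^2\le CL^6\gamma\kappa\le\gamma/16.$$

Since $\rho_0^2\le3L\kappa$, Lemma 3 gives $\|K-I\|\le1/4$. Thus $\|\Pi_{\mathcal W}\widetilde Fx\|\ge\frac12\sqrt\gamma\|x\|$ for all $x$, and we can define

$$W=\Pi_{\mathcal W}\widetilde F\,(\widetilde F^\top\Pi_{\mathcal W}\widetilde F)^{-1}.$$

The columns of $W$ lie in $\mathcal W$, and we have $\widetilde F^\top W=I_k$ and $\|W\|\le2/\sqrt\gamma$. Also, $W$ does not depend on batch $2$. In that batch, (4) yields

$$\widehat M_2W=\widetilde F\Psi+Z+\Xi W,\qquad\Psi=\Gamma+Z'^\top W.$$

Lemma 4 gives $\|Z'\|^2\le\sum_\ell\|P_\ell Z'\|^2\le CL^6\gamma\kappa\le\gamma/64$. Therefore $\|\Psi-I\|\le3/4$ and $\|\Psi^{-1}\|\le4$. Since $P_\ell\widehat M_2W\Psi^{-1}x\in\mathcal U$,

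$$\operatorname{dist}(P_\ell\widetilde Fx,\mathcal U)\le4\big(\|P_\ell Z\|+\|P_\ell\Xi W\|\big)\|x\|.$$

The projector $Q'$ onto $\operatorname{range}(W)$ is a $(k,v_0)$-projector, and $k\le1/\gamma\le n$. Using $\|P_\ell\Xi W\|\le\|P_\ell\Xi Q'\|\|W\|$ and Lemma 4, the bracket is at most

$$CL^4\sqrt{m_\ell v_\ell/n}\,\big(1+\sqrt{v_0/\gamma}\big)\le CL^4\sqrt{\gamma q_\ell}.\qquad∎$$

### B.4 Proof of Theorem 1

The dimension bound follows from $\dim\mathcal U\le k(J+1)(J+2)$. For $i\ge1$ we have $j_i\le m_i\le2j_i$. By (3), $v_i\le2/s_{j_i}$ and $v_0\le2/s_1$. Hence $\min\{p_i,q_i\}\le40\Delta_{j_i}^2$, which is the second inequality of the theorem.

**When Lemma 6 is unavailable, little is lost.** We claim that

$$\text{if block }i'\text{ is unresolved and }i\ge i',\text{ then }\min\{p_i,q_i\}\ge\kappa p_i/4. \tag{7}$$

Put $t=\sqrt{m_i/n}$ and $z=v_0/\gamma$, so that $q_i/p_i=(1+z)/(1+1/t)$. If $t\ge1$, this ratio is at least $1/2$. If $t<1$, then $\kappa<p_{i'}\le z(t+t^2)\le2zt$, and the ratio is at least $zt/2>\kappa/4$. This proves (7).

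**Bounding the distance.** The case $\ell=J$ is trivial. Fix $\ell<J$, write $\widehat\Delta=\widehat\Delta_{>\ell}(\gamma)$, and write $\beta=Fx$ with $\|x\|\le\gamma^{-1/2}$.

If some block $i>\ell$ is unresolved, then (7) with $i'=i$ gives $\widehat\Delta\ge\kappa/2$. In that case $\operatorname{dist}(\beta,\mathcal U_\ell)\le1\le CL^6\widehat\Delta$.

Now suppose that all blocks $i>\ell$ are resolved. Since $\mathcal U_\ell$ contains blocks $0,\dots,\ell$,

$$\operatorname{dist}(\beta,\mathcal U_\ell)\le\|P_{\ge\ell+1}(K-I)\|+\sum_{i>\ell}\operatorname{dist}(P_i\widetilde Fx,\mathcal U).$$

We have $\rho_{\ell+1}^2\le3L\widehat\Delta^2\le3L\kappa$, so Lemma 3 bounds the first term by $CL\widehat\Delta$. For the sum there are two cases.

- If all blocks are resolved, Lemmas 5 and 6 bound each summand by $CL^4\sqrt{\min\{p_i,q_i\}}\le CL^4\widehat\Delta$.
- If some block $i'\le\ell$ is unresolved, Lemma 5 and (7) bound each summand by $CL^{5/2}\sqrt{p_i}\le CL^{11/2}\widehat\Delta$.

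There are at most $3L$ summands, so the distance is at most $C_3L^7\widehat\Delta$. ∎

## C Proofs for BOLD-UCB

### C.1 Regret given an approximate subspace

The following is the argument of Jun et al. (2019), in the form we need.

**Lemma 7.** Suppose that $D\ge1$, $\operatorname{rank}\Pi\le D$ and $\|(I-\Pi)\beta_\star\|\le D/\sqrt T$. Then steps 2–4 of Algorithm 2 have regret at most $12LD\sqrt T$ with probability at least $1-\delta/2$.

*Proof.* We have $\|\beta_\star\|_{V_1}^2\le1+D$. Split $X=V_1^{-1/2}(\sum_t\phi_t\phi_t^\top)V_1^{-1/2}$ according to $\Pi$ and $I-\Pi$. The first diagonal block has dimension at most $D$ and norm at most $T$. The second has trace at most $D$. By Fischer's determinant inequality,

$$\log\frac{\det V_{T+1}}{\det V_1}=\log\det(I+X)\le D\log(1+T)+D\le2DL.$$

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta/2$, for all $t$,

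$$\Big\|\sum_{s<t}\epsilon_s\phi_s\Big\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det V_1}+2\log\frac2\delta.$$

On this event, $\|V_t^{-1}b_t-\beta_\star\|_{V_t}\le\sqrt{1+D}+2\sqrt{DL}\le3\sqrt{DL}$. By optimism, the regret at time $t$ is at most $6\sqrt{DL}\,\|\phi_t\|_{V_t^{-1}}$. Since $\|\phi_t\|_{V_t^{-1}}\le1$,

$$\sum_t\|\phi_t\|_{V_t^{-1}}^2\le2\sum_t\log\big(1+\|\phi_t\|_{V_t^{-1}}^2\big)=2\log\frac{\det V_{T+1}}{\det V_1}\le4DL.$$

Cauchy–Schwarz completes the proof. ∎

### C.2 Proof of Theorem 2

By Theorem 1, the pair $(\Pi,D)$ chosen by the algorithm meets the conditions of Lemma 7. It remains to bound $D$.

Let $\ell$ be the least index with $m_\ell\ge d_\star$, or $\ell=J$ if there is none. Then $m_\ell\le2d_\star$, so $\dim\mathcal U_\ell\le CL^2d_\star$. For $i>\ell$ we have $j_i>d_\star$, so (2) forces $\sqrt T\Delta_{j_i}\le d_\star$. Theorem 1 now gives $D\le CL^7d_\star$. The result follows from Lemma 7 and the trivial bound $\operatorname{Reg}_T\le2T$. ∎

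### C.3 Proof of Corollary 1

We may take $\gamma$ to be exactly the $k$-th eigenvalue of $M$, since this only strengthens the claim.

**The estimate is a valid lower bound.** Suppose $\eta\le1$, and put $t=(1+v_0)\sqrt{d/n}\le1/(C_4L^4)$. Since $\sum_im_i\le4d$, we have $\rho_0\le2t$. Lemma 3 gives $\|K-I\|\le C\sqrt L\,t\le1$, and so $\|KMK^\top-M\|\le C\sqrt L\,t$.

Apply (5) and (6) with $Q=I$. They give $\mathbb E[yy^\top\mid g]\preceq4(1+v_0)I$, and $\|y\|\le CL^{3/2}\sqrt d\,(1+v_0)$ outside an event of probability $e^{-9L}$. Lemma 2 therefore applies to $\widehat M_1-KMK^\top$ with $\sigma=4t$ and $b=CL^3t^2$. For large $C_4$ we obtain $\|\widehat M_1-M\|\le\eta$, and hence $\gamma-2\eta\le\hat\lambda\le\gamma$. If $\eta>1$, then $\hat\lambda=0\le\gamma$ trivially.

**Bounding the regret.** If $n\hat\lambda<C_2L$, the algorithm uses $\Pi=I$. Otherwise Theorem 1 applies, and $\widehat\Delta_{>\ell}(\hat\lambda)\ge\widehat\Delta_{>\ell}(\gamma)$. In both cases Lemma 7 applies. Also $D\le d$, because $\ell=J$ is a candidate. So the regret is $\widetilde O(\min\{T,d\sqrt T\})$.

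By (3) and Lemma 1, $1+v_0\le3/\lambda_A$. If $\eta>\gamma/4$, then $\sqrt{d/N}/(\gamma\lambda_A)\ge cL^{-4}$, and the bound just proved implies the corollary.

If $\eta\le\gamma/4$, then $\hat\lambda\ge\gamma/2$. Thus $n\hat\lambda\ge2n\eta\ge C_2L$ and $\widehat\Delta_{>\ell}(\hat\lambda)\le2\widehat\Delta_{>\ell}(\gamma)$. The proof of Theorem 2 gives regret $\widetilde O(d_\star\sqrt T)$. Finally, Lemma 1 shows that for all $j$,

$$\Delta_j^2\le\frac d{N\gamma s_1}\Big(1+\frac1{\gamma s_1}\Big)\le\frac{2d}{N\gamma^2\lambda_A^2}.\qquad∎$$

## D Proofs for the Lower Bound

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $S$ for $s_1,\dots,s_d$. Rewards take values $\pm1$ with mean $\phi^\top\beta$, so the noise is $1$-subgaussian by Hoeffding's lemma.

### D.1 Two information bounds

The first lemma is the standard hypercube argument (see Lattimore and Szepesvári, 2020, Chapter 24), with offline data added.

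**Lemma 8.** Let $\mathcal I\subseteq[d]$ have size $m$, and let $\sqrt m\,\omega\le\frac18\min\{1,m/\sqrt T\}$. Consider instances indexed by $w\in\{\pm\omega\}^{\mathcal I}$, with $e_i^\top\beta_\star=w_i$ for $i\in\mathcal I$. Suppose that flipping one coordinate of $w$ changes the law of the offline data by at most $1/4$ in total variation. Offer the online features $\{m^{-1/2}\sum_{i\in\mathcal I}\pm e_i\}$. Then every learner has $\mathbb E\operatorname{Reg}_T\ge T\sqrt m\,\omega/2$ on some instance.

*Proof.* Online mean rewards lie in $[-1/8,1/8]$, and a flip changes them by $2\omega/\sqrt m$. The KL divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Given the same offline data, the two online histories therefore have divergence at most $5T\omega^2/m\le5/64$. By Pinsker's inequality, their total variation distance is at most $1/4$. So the joint offline and online laws are within $1/2$.

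It follows that, for uniformly random $w$ and each $t$ and $i$, the signs of $e_i^\top\phi_t$ and $w_i$ differ with probability at least $1/4$. Each such disagreement contributes $2\omega/\sqrt m$ to the regret. Summing over $t$ and $i$ proves the claim. ∎

The second lemma shows that when a user's sign is hidden, one step is informative only to the extent that the other steps reveal that sign.

**Lemma 9.** Let $x\in[-\frac12,\frac12]^H$. Draw a hidden uniform sign $\zeta$, and then independent $r_h\in\{\pm1\}$ with means $\zeta x_h$. The Fisher information of $r$ about $x$ in a direction $z$ is at most

$$8\sum_hz_h^2\min\{1,\|x_{-h}\|^2\},$$

where $x_{-h}$ omits coordinate $h$.

*Proof.* Suppose first that $\|x\|>1$. Then $\|x_{-h}\|^2\ge3/4$ for all $h$. Revealing $\zeta$ can only increase the information, to $\sum_hz_h^2/(1-x_h^2)\le\frac43\|z\|^2$. This suffices.

Now suppose that $\|x\|\le1$, and write $x^B=\prod_{h\in B}x_h$. The density of $r$ relative to the uniform law is

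$$f(r)=\tfrac12\prod_h(1+x_hr_h)+\tfrac12\prod_h(1-x_hr_h)=\sum_{|B|\text{ even}}x^Br^B.$$

By the AM–GM inequality, $f\ge\prod_h(1-x_h^2)^{1/2}\ge e^{-\|x\|^2}\ge e^{-1}$. By Parseval and Cauchy–Schwarz, the information $\mathbb E_{\rm unif}[(\partial_zf)^2/f]$ is at most

$$
e\sum_{|B|\text{ even}}|B|\sum_{h\in B}z_h^2\big(x^{B\setminus\{h\}}\big)^2
\le e\sum_hz_h^2\sum_{b\text{ odd}}\frac{(b+1)\|x_{-h}\|^{2b}}{b!}
\le e^2\sum_hz_h^2\|x_{-h}\|^2.\qquad∎
$$

### D.2 Proof of Theorem 3

We identify $w$ with $\sum_{i\in\mathcal I}w_ie_i$. All latent distributions below are symmetric, and hence centered.

**The latent dimension.** Let offline parameters be uniform on $\{\pm e_1,\dots,\pm e_k\}$. Take $\mathcal I=[k]$ and $\beta_\star=w$. The offline law does not depend on $w$, so Lemma 8 gives regret at least $c\min\{T,k\sqrt T\}$.

For the first claim of the theorem, it remains to prove the bound $c\min\{T,j\sqrt T,T\Delta_j\}$ for each $j>k$. The case $j<2k$ is already covered, so assume $j\ge2k$.

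**Tilting the least covered direction.** Let $\mathcal I=\{k+1,\dots,j\}$, so that $m=j-k\ge j/2$. For a small constant $c_1\le1/8$, set

$$\sqrt m\,\omega=c_1\min\{1,m/\sqrt T,\Delta_j\},\qquad\beta_\star=u_w=\tfrac14e_1+w.$$

Then $1/16\le\|u_w\|^2\le1/8$. Offline users are of two types, each with probability $1/2$.

- A *background* user has $\beta$ uniform on $\{\pm e_2,\dots,\pm e_k\}$, or $\beta=0$ if $k=1$.
- An *informative* user has $\beta=\pm\sqrt{32\gamma}\,u_w$, with a uniform sign. This vector has norm at most $1/2$.

The matrix $M$ has rank $k$, and its range contains $u_w$. Its nonzero eigenvalues are $16\gamma\|u_w\|^2\ge\gamma$ and, if $k>1$, $1/(2(k-1))\ge\gamma$. So Assumptions 1 and 2 hold.

**The logs do not reveal a coordinate.** Move $w_i$ continuously from $-\omega$ to $\omega$. Given the features of an informative trajectory, apply Lemma 9 with

$$x_h=\sqrt{32\gamma}\,\phi_h^\top u_w,\qquad z_h=\sqrt{32\gamma}\,\phi_h^\top e_i.$$

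Since $H\le3H_0$, along the whole path we have

$$\mathbb E\|z\|^2\le96\gamma s_j,\qquad\mathbb E\|x\|^2\le96\gamma(s_1+m\omega^2s_j).$$

For any design, $z_h$ is independent of $x_{-h}$. The Fisher information of the trajectory about $w_i$ is therefore at most

$$I_{\max}=C\gamma s_j\min\{1,\ \gamma s_1+\gamma s_jm\omega^2\}. \tag{8}$$

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Integrating the derivative of the root density along the path gives $\mathsf H^2\le\omega^2I_{\max}$ for one informative trajectory. Mixing in the background users cannot increase $\mathsf H^2$, and $\mathsf H^2$ is subadditive over independent trajectories. With $a=\gamma s_j\omega^2$, the two offline laws thus satisfy

$$\mathrm{TV}^2\le\mathsf H^2\le CNa\min\{1,\ \gamma s_1+ma\}.$$

Put $\chi=\min\{1/(\gamma s_1),\sqrt{N/j}\}$. Our choice of $\omega$ gives $a\le2c_1^2(1+\chi)/N$, which also holds when $s_j=0$. If $\chi\le1$, then $Na\le4c_1^2$. If $\chi>1$, then

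$$Na(\gamma s_1+ma)\le4c_1^2\chi\gamma s_1+16c_1^4\chi^2m/N\le4c_1^2+16c_1^4.$$

Hence $\mathrm{TV}\le1/4$ for small $c_1$. Lemma 8 gives regret at least $c\min\{T,j\sqrt T,T\Delta_j\}$, as required.

**Too few trajectories.** Let $N\gamma\le1/64$. We may assume $d\ge2k$. Take $\mathcal I=\{k+1,\dots,d\}$, $\sqrt m\,\omega=\frac18\min\{1,m/\sqrt T\}$ and $\beta_\star=u_w$. Let an offline user have $\beta=\pm u_w$ with total probability $16\gamma$, and be a background user otherwise. Assumption 2 holds as before. The offline laws for different $w$ are within $16N\gamma\le1/4$ in total variation. Lemma 8 gives regret at least $c\min\{T,d\sqrt T\}$. ∎

### D.3 Variants

**Parameters in the support.** Each construction has a component with slack in Assumption 2. Moving an arbitrarily small mass from it to $\pm\beta_\star$ changes the expected regret arbitrarily little. So Theorem 3 also holds if $\beta_\star$ must lie in the support of the user distribution.

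**Additive Gaussian noise.** For every feasible $S$, consider the design $\phi=\sum_i\pm\sqrt{s_i/H_0}\,e_i$ with independent signs. For this design, Theorem 3 also holds with independent $\mathcal N(0,1)$ noise.

Indeed, the divergence per round in Lemma 8 becomes $2\omega^2/m$. In place of Lemma 9, the score of the Gaussian sign mixture is $z^\top r\tanh(x^\top r)-z^\top x$. Its variance is at most $\|z\|^2$, by revealing the sign. When $\|x\|\le1$, it is also at most $\mathbb E[(z^\top r)^2(x^\top r)^2]\le C\|z\|^2\|x\|^2$. Rademacher sums have kurtosis at most $3$, so $\mathbb E[\|z\|^2\|x\|^2]\le3\,\mathbb E\|z\|^2\,\mathbb E\|x\|^2$. This yields (8), and the rest of the proof is unchanged.
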